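\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Longest Edge in Optimal Matching\\ with Concave Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We match $n$ random red points to $n$ random blue points on a $d$-dimensional
torus of volume $n$, minimizing the cost $|x-y|^p$ with $0<p<1$. A concave cost
is expected to create a few very long edges, as the greedy matching does. We
prove that whether it does depends on the sign of $\kappa=d+2p-4$. If
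$\kappa>0$, a typical edge is longer than $r$ with probability
$\exp(-\Theta(r^{\kappa}))$ and the longest edge has exact order
$(\log n)^{1/\kappa}$. If $\kappa<0$, the tail is polynomial and the longest
edge exceeds a power of $n$. Thus the optimal matching has a phase transition at
$p=1/2$ in three dimensions, and for $d\geq4$ no $p>0$ is small enough to
reproduce the long edges of the greedy matching.
\end{abstract}

\subjclass[2020]{60D05, 82B44, 90B80}
\keywords{Optimal Transport, Concave Cost, Random Assignment, Longest Edge}

\maketitle

\section{Introduction}

\subsection{The problem.}
Let $X=\{x_1,\dots,x_n\}$ (red) and $Y=\{y_1,\dots,y_n\}$ (blue) be independent
uniform points on the torus $\T=(\R/L\mathbb{Z})^d$. We take $L=n^{1/d}$, so that
neighboring points are at distance of order 1. For $0<p<1$, consider
$$ W=\min_{\pi\in S_n}\sum_{i=1}^n|x_i-y_{\pi(i)}|^p. $$
The minimizer is almost surely unique: if a point is treated differently by two
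matchings, then the difference of their costs, as a function of that point, has
nonzero gradient almost everywhere. We write $D$ for the distance from $y_1$ to
its partner and $M_n$ for the length of the longest edge. How large can these be?

Gangbo \& McCann \cite{gangbo} pointed out that a concave cost prefers one long
and one short trip to two intermediate ones. Ottolini \& Steinerberger \cite{os}
describe the resulting picture, in which most edges are very short and a few are
very long, and they remark that non-locality makes it hard to quantify. They also
propose the greedy matching (repeatedly pair the closest red and blue point) as a
toy model for small $p$. Our goal is to quantify the picture. It turns out to be
correct in low dimensions and incorrect in high dimensions.

\subsection{Earlier results.}
On the line the question is understood. For two Poisson processes, Holroyd,
Janson \& W\"astlund \cite{hjw} prove that the locally optimal matching has
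$\PP(D>r)\leq Cr^{-1/2}$ and $\E D^{1/2}=\infty$ for every $p<1$. They also
construct such matchings for $d\geq2$. The greedy matching of two Poisson
processes is the stable matching of Holroyd, Pemantle, Peres \& Schramm. It has
the same exponent $1/2$ on the line, and it has $\E D^d=\infty$ in every
dimension \cite[Theorem 6]{hpps}.

For $d\geq2$ and $p<1$ the optimal cost is of order $n$ (see Barthe \& Bordenave
\cite{barthe}), which gives $\PP(D>r)\leq Cr^{-p}$. We know of no better
published bound for this matching. For convex power costs, higher moments of the
edge length are studied by D'Achille, Mattesini \& Trevisan \cite{dmt} and
obtained from a large-scale regularity theory by Goldman, Koch \& Trevisan
\cite{gkt}.

\section{Results}

\subsection{Main Result.}
Throughout the paper $d\geq2$, $0<p<1$ and
$$\kappa=d+2p-4.$$
The letters $c,C$ denote positive constants that depend only on $d$ and $p$ and
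may change from line to line.

\begin{theorem}[Main Result]\label{thm:main}
If $\kappa>0$, then
$$ e^{-Cr^{\kappa}}\leq\PP(D>r)\leq Ce^{-cr^{\kappa}}
   \qquad\mbox{for}~1\leq r\leq cn^{1/d}. $$
If $\kappa<0$, then, with $A=8d(2-p)/|\kappa|$,
$$ cr^{-A}\leq\PP(D>r)\leq Cr^{-d/2}
   \qquad\mbox{for}~1\leq r\leq cn^{1/A}. $$
The upper bounds hold for all $r>0$, and the second one holds for every $\kappa$.
\end{theorem}

The first case covers $d\geq4$ with any $p$, and $d=3$ with $p>1/2$. The second
covers $d=2$ with any $p$, and $d=3$ with $p<1/2$. In the plane the exponent
$d/2=1$ cannot be increased, because the expected average edge length of any
matching is at least $c\sqrt{\log n}$ (see \cite{akt}, and \cite{aggt} for the
torus).

Here is a heuristic for the exponent, which the proof does not use. Suppose the
Kantorovich potential solves a Poisson equation driven by white noise, as in the
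ansatz of \cite{clps} for convex costs. Its component at scale $r$ is then
Gaussian of size $r^{2-d/2}$, the scaling of Imry \& Ma \cite{imry}. An edge of
length $r$ needs a potential difference $r^p$, which is $r^{\kappa/2}$ standard
deviations.

\subsection{The longest edge.}
The tail estimates determine the order of $M_n$ when $\kappa>0$.

\begin{corollary}\label{cor:longest}
With probability tending to $1$ as $n\to\infty$,
$$ c(\log n)^{1/\kappa}\leq M_n\leq C(\log n)^{1/\kappa}\quad\mbox{if}~\kappa>0,
   \qquad\quad M_n\geq n^{c}\quad\mbox{if}~\kappa<0. $$
\end{corollary}

For comparison, a matching designed to minimize the longest edge achieves
$(\log n)^{1/d}$ when $d\geq3$ (Shor \& Yukich \cite{shor}).

\subsection{Greedy versus optimal.}
When $\kappa>0$, all moments of $D$ are bounded uniformly in $n$. The optimizer
of the concave cost is therefore optimal up to a constant, in expectation, for
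every cost $|x-y|^q$, including the convex ones. For $d=3$ and $p<1/2$ this fails
when $q$ is large. Since the greedy matching has an infinite $d$-th moment, it
does not model the long edges of the optimal matching for any $p>0$ once
$d\geq4$, however close the two costs may be.

\subsection{Two ingredients.}
The first ingredient is a stronger form of the upper bound. Let
$\gamma=(1-2^{p-1})/5$. Call a red point $x$ and a blue point $y$ \emph{almost
tight} if deleting both lowers the optimal cost by at least $(1-\gamma)|x-y|^p$.
Let $D^*$ be the largest distance from $y_1$ to a red point with which it is
almost tight. Matched pairs are almost tight, so $D\leq D^*$.

\begin{proposition}\label{prop:upper}
If $\kappa>0$, then $\PP(D^*>r)\leq Ce^{-cr^{\kappa}}$ for all $r>0$.
\end{proposition}

The proof compares the potential with a translate of itself and ends with a De
Giorgi iteration. Both devices are classical in the calculus of variations
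\cite{giusti}. The difficulty is that the translate belongs to a different point
set. We overcome it by resampling the points in a level set, with a union bound
over all possible level sets in the spirit of Ding \& Zhuang \cite{ding}.
Coercivity comes from shifting the red points, much as shear invariance is used
for polymers by Bakhtin \& Dow \cite{bakhtin}.

The lower bounds rest on a convexity property of general assignment problems. Let
$\mathcal{M}(a^1,\dots,a^n)$ be the optimal assignment cost of the $n\times n$
matrix with columns $a^1,\dots,a^n$.

\begin{proposition}\label{prop:convex}
The map $\mu\mapsto\int\mathcal{M}\,d\mu^{\otimes n}$ is convex on the compactly
supported probability measures on $\R^n$.
\end{proposition}

The mechanism is known in discrete convex analysis: the second differences of an
assignment cost have a tree structure (Hirai \& Murota \cite{hirai}). Dughmi,
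Roughgarden \& Yan \cite{dughmi} prove a closely related statement for matroids.
We include a short proof.

\subsection{What remains open.}
The only pair with $\kappa=0$ is $(d,p)=(3,1/2)$, and there we prove only the
upper bound $Cr^{-3/2}$. When $\kappa<0$ the exponent $A$ is not meant to be
sharp. We expect $d/2$ to be the truth for $d=3$ as well, but do not prove it. We
do not treat the logarithmic cost or domains with boundary.

\section{Proof of Theorem 1}

We assume the two Propositions, which are proved in Sections 4 and 5.
Proposition~\ref{prop:upper} contains the first upper bound. For $x,y\in\T$, the
vector $x-y$ is always a shortest representative. We write
$\chi(t)=\min(1,(2-t)_+)$. Concavity of $t\mapsto t^{p/2}$ gives, for all
$e\neq0$ and $v$ in $\R^d$,
\begin{equation}\label{eq:semi}
 |e-v|^p\leq|e|^p-\xi(e)\cdot v+\tfrac12|e|^{p-2}|v|^2,
 \qquad \xi(e)=p|e|^{p-2}e.
\end{equation}
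We use two standard facts about a function $F$ of $m$ independent variables
\cite{blm}. The Efron--Stein inequality says that
$\operatorname{Var}F\leq\sum_i\E(F-F_i)^2$ whenever $F_i$ does not depend on the
$i$-th variable. McDiarmid's inequality says that
$\E e^{\theta(F-\E F)}\leq e^{\theta^2a^2m/8}$ if changing one variable changes
$F$ by at most $a$.

\subsection{Perturbing the cost}
Let $a_i$ be the optimal cost of matching $X\setminus\{x_i\}$ to
$\{y_2,\dots,y_n\}$. For $k:\R^d\to\R$, put
$$ \phi(y)=\min_i\big(a_i+|x_i-y|^p\big),\qquad
   \phi^k(y)=\min_i\big(a_i+|x_i-y|^p+k(x_i-y)\big). $$
Thus $\phi(y)$ is the value of $W$ when $y_1=y$. Let $\mathbf{e}$ be the vector
from $y_1$ to its partner.

\begin{lemma}\label{lem:response}
Let $1\leq r\leq L/4$, and let $k$ be $u$-Lipschitz and vanish for $|e|\geq2r$.
Then, for every $y\in\T$,
$$ \E\big[\phi^k(y)-\phi(y)\big]\geq\E k(\mathbf{e})-\Theta u^2,
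   \qquad \Theta=Cr^{4-2p}. $$
If in addition $\kappa>0$, $k(0)=0$ and $u\leq\gamma r^{p-1}/8$, one can take
$\Theta=C$.
\end{lemma}

\begin{proof}
Let $i$ and $j$ be minimizing indices for $\phi(y)$ and $\phi^k(y)$. Write
$e_m=x_m-y$, $\xi_m=\xi(e_m)$ and $\Gamma=a_j+|e_j|^p-\phi(y)\geq0$. Set
$$ \loss(y)=\phi(y)+k(e_i)-\phi^k(y)=k(e_i)-k(e_j)-\Gamma\geq0. $$
This random field is stationary and $e_i$ has the law of $\mathbf{e}$. It
therefore suffices to prove $\E\int\zeta\loss\leq\Theta u^2$ for a fixed smooth
probability density $\zeta$ supported in the unit ball.

We first claim that, for $|y|\leq1$,
\begin{equation}\label{eq:lip}
 |k(e_i)-k(e_j)|\leq\Lambda|\xi_i-\xi_j|,\qquad\Lambda=Cus^{2-p},
\end{equation}
with $s=r$. The map $e\mapsto\xi(e)$ is a diffeomorphism of $\R^d\setminus\{0\}$
whose derivative has singular values at least $p(1-p)|e|^{p-2}$. As a function of
$\xi$, the function $k$ vanishes near $0$ and is locally $Cur^{2-p}$-Lipschitz.
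This proves the claim.

Under the additional hypotheses, \eqref{eq:lip} also holds with $s=C(1+D^*)$,
where $D^*$ is computed with $y_1=0$. Indeed, now $|k(e)|\leq\gamma|e|^p/4$. Let
$m\in\{i,j\}$ index the longer of $e_i,e_j$. Since
$\Gamma\leq k(e_i)-k(e_j)$, we have $\phi(y)-a_m\geq(1-\gamma/2)|e_m|^p$, and
hence
$$ \phi(0)-a_m\geq(1-\gamma/2)|x_m|^p-2. $$
So either $|x_m|^p\leq4/\gamma$, or $x_m$ and $0$ are almost tight. In both cases
$|e_i|,|e_j|\leq s$. We then apply the previous paragraph to $k(e)\chi(|e|/s)$,
which is $3u$-Lipschitz and vanishes for $|e|\geq2s$.

Now let $K(y)=\dist(y,X)^{p-2}$ and
$$ G(y,v)=\phi(y)-\phi(y+v)-\xi_i\cdot v+K(y)|v|^2. $$
Bounding $\phi(y+v)$ by \eqref{eq:semi} with the index $i$ gives $G\geq0$. Using
the index $j$ gives $G\geq(\xi_j-\xi_i)\cdot v-\Gamma$. Let $v$ range over the
$2d$ vectors of length $\sqrt d\,\Lambda$ along the coordinate axes. One of them
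has $(\xi_j-\xi_i)\cdot v\geq\Lambda|\xi_j-\xi_i|$, so for $|y|\leq1$
$$ \loss(y)\leq\sum_vG(y,v)
   =\sum_v\big(\phi(y)-\phi(y+v)\big)+2d^2\Lambda^2K(y). $$
Since $|\phi(y)-\phi(y')|\leq|y-y'|^p$, the function
$v\mapsto\int\zeta(y)\phi(y+v)\,dy$ has second derivatives bounded by $C$.
Moreover $|e|^{p-2}$ is locally integrable because $d\geq2$. Therefore
$$ \int\zeta\loss\leq C\Lambda^2\big(1+\#\{m:|x_m|\leq2\}\big). $$
Take expectations. In the second case, use Cauchy--Schwarz and
Proposition~\ref{prop:upper}.
\end{proof}

Next let $k_y$, $y\in\T$, be a bounded measurable family of such functions, with
Lipschitz constants $u_y$. Let $W^k$ be the optimal cost for
$|x-y|^p+k_y(x-y)$. Let $\E_\rho$ denote expectation when the blue points have
density $\rho/n$, the red points remaining uniform.

Given $X$, the columns of the cost matrix are i.i.d. By
Proposition~\ref{prop:convex}, the expected cost lies above its tangent at the
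unperturbed law of a column. Averaging over $X$ gives
$$ \E_\rho W^k\geq\E W+\int\rho(y)\,\E\phi^{k_y}(y)\,dy-\int\E\phi(y)\,dy. $$
Since $\E\phi(y)$ is constant and $\int\rho=\vol\T$, Lemma~\ref{lem:response}
yields
\begin{equation}\label{eq:response}
 \E_\rho W^k\geq\E W+\int\rho(y)\big(\E k_y(\mathbf{e})-\Theta u_y^2\big)\,dy.
\end{equation}

\subsection{The lower bounds}
We create a small imbalance between the colors and show that short edges cannot
remove it. By monotonicity of the tail we may assume that $r$ is large. Fix a
smooth $\tau_0$ supported in the unit ball, with $|\tau_0|\leq1$, $\int\tau_0=0$
and $\int\tau_0^2=c_0>0$. For $r<R\leq L/4$, $0<\varepsilon\leq1/2$ and $t>0$,
let
$$ \tau(x)=\tau_0(x/R),\qquad\rho=1+\varepsilon\tau,\qquad
   k_y(e)=t\big(\tau(y+e)-\tau(y)\big)\chi(|e|/r). $$
Then $u_y\leq Ct/R$ and $|k_y|\leq Ctr/R$, while $k_y=0$ for $|y|>3R$. Also
$\int k_y(e)\,dy=0$ for each $e$. So \eqref{eq:response} gives
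\begin{equation}\label{eq:below}
 \E_\rho W^k\geq\E W-C\varepsilon t\,rR^{d-1}-C\Theta t^2R^{d-2}.
\end{equation}

Let $Z$ count the points, of either color, that lie within distance $R$ of the
origin and whose edge is longer than $r$ in the optimal matching for $|x-y|^p$.
Using that matching as a competitor,
$$ W^k\leq W+t\sum_{i=1}^n\big(\tau(x_i)-\tau(y_i)\big)+tZ. $$
The sum has $\E_\rho$-expectation $-c_0\varepsilon R^d$. The two laws of $Y$ can
be coupled so that on average at most $C\varepsilon R^d$ points move, each by at
most $2R$. Hence $\E_\rho W\leq\E W+C\varepsilon R^{d+p}$. Comparing with
\eqref{eq:below},
$$ \E_\rho Z\geq\varepsilon R^d\left(c_0-\frac{CR^p}{t}-\frac{Cr}{R}
   -\frac{C\Theta t}{\varepsilon R^2}\right). $$
Take $t=C_1R^p$ with $C_1$ large. There is then a constant $C_2\geq1$ such that
\begin{equation}\label{eq:choice}
 R\geq C_2r\quad\mbox{and}\quad\varepsilon\geq C_2\Theta R^{p-2}
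 \qquad\mbox{imply}\qquad\E_\rho Z\geq c_0\varepsilon R^d/2.
\end{equation}

The likelihood ratio $\mathcal{L}=\prod_j\rho(y_j)$ satisfies
$\E\mathcal{L}^2\leq\exp(c_0\varepsilon^2R^d)$. By Cauchy--Schwarz, applied
twice,
$$ \E_\rho Z\leq(\E\mathcal{L}^2)^{1/2}(\E Z)^{1/4}(\E Z^3)^{1/4}. $$
We have $\E Z^3\leq CR^{3d}$, and stationarity gives
$\E Z\leq CR^d\,\PP(D>r)$. If the conditions in \eqref{eq:choice} hold and
$\varepsilon\geq R^{-d/2}$, it follows that
\begin{equation}\label{eq:lower}
 \PP(D>r)\geq cR^{-2d}\exp(-C\varepsilon^2R^d).
\end{equation}

If $\kappa>0$, take $R=C_3r$ with $C_3\geq C_2$ so large that
$u_y\leq CC_1R^{p-1}\leq\gamma r^{p-1}/8$. Then $\Theta$ is a constant, which we
may assume is at least 1. Take $\varepsilon=C_2\Theta R^{p-2}$. Now
$\varepsilon^2R^d=Cr^{\kappa}$, and \eqref{eq:lower} is the desired bound.

If $\kappa<0$, use $\Theta=Cr^{4-2p}$ and take $\varepsilon=R^{-d/2}$. The
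conditions in \eqref{eq:choice} hold for $R=Cr^{(8-4p)/|\kappa|}$, and
\eqref{eq:lower} gives $cr^{-A}$. In both cases the stated range of $r$ ensures
$R\leq L/4$.

\subsection{The polynomial upper bound}
Let $W_t$ be the optimal cost of a partial matching when every unmatched point
pays $t/2$, and let $N_t$ be the number of unmatched red points. For fixed $t$
the optimizer is again almost surely unique. The function $t\mapsto W_t$ is
piecewise linear with slope $N_t$, and it equals $W$ for large $t$. Deleting the
long edges of the optimal matching shows that
\begin{equation}\label{eq:partial}
 t\cdot\#\{\mbox{edges of cost at least}~2t\}\leq W-W_t=\int_t^\infty N_s\,ds.
\end{equation}

Let $\nu$ be the signed counting measure of the unmatched points, red minus blue.
Deleting one of the $2n$ points changes $\nu$ by a single atom. Indeed, a
component of the symmetric difference of the two optimizers that avoids the
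deleted point could be flipped in both, contradicting uniqueness. So the symmetric
difference is empty or is one path starting at that point.

If $t^{1/p}$ exceeds the diameter of $\T$, then $N_t=0$. Otherwise, split $\T$
into at most $Cnt^{-d/p}$ cubes $Q$ of diameter less than $t^{1/p}$. The
unmatched points in a cube all have the same color, so $2N_t=\sum_Q|\nu(Q)|$. By
symmetry $\E\nu(Q)=0$, and Efron--Stein gives $\sum_Q\E\nu(Q)^2\leq2n$. By
Cauchy--Schwarz,
$$ \E N_t\leq Cnt^{-d/(2p)}. $$
Since $d>2p$, we can insert this in \eqref{eq:partial} with $t=r^p/2$ and obtain
$\PP(D>r)\leq Cr^{-d/2}$. This completes the proof of Theorem~\ref{thm:main}.
\qed

\subsection{Proof of Corollary 1}
\begin{proof}
The upper bound follows from $\PP(M_n>r)\leq n\,\PP(D>r)$. For the lower bounds,
let $q=\PP(D>2r)$ and $k(e)=-t\chi(|e|/r)$ with $0<t\leq1$. Then $W^k+tn$ is the
optimal cost when edges longer than $r$ pay an extra penalty. Hence
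$V=W^k+tn-W$ vanishes whenever $M_n\leq r$. By \eqref{eq:response} with $\rho=1$,
$$ \E V\geq n\big(tq-Ct^2r^2\big)\geq cnq^2r^{-2}
   \qquad\mbox{for}~t=cqr^{-2}. $$
Moving one point changes $V$ by at most $CL^p$, so
$\operatorname{Var}V\leq Cn^{1+2p/d}$. Chebyshev's inequality gives
$$ \PP(M_n\leq r)\leq Cr^4q^{-4}n^{2p/d-1}. $$
By Theorem~\ref{thm:main}, this tends to 0 for $r=c(\log n)^{1/\kappa}$ if
$\kappa>0$ and for $r=n^c$ if $\kappa<0$, provided $c$ is small.
\end{proof}

\section{Proof of Proposition 1}

\subsection{Setup}
Here $\kappa>0$, so $d\geq3$. Let $\F$ be the set of $g:\T\to\R$ with
$|g(x)-g(y)|\leq|x-y|^p$. It is closed under maxima, minima and adding constants.
For a finitely supported signed measure $\omega$ of total mass zero, put
$$ W(\omega)=\max_{g\in\F}\int g\,d\omega,\qquad
   \dfc_\omega(g)=W(\omega)-\int g\,d\omega. $$
Thus $\dfc_\omega\geq0$ on $\F$. A maximizer is called a \emph{potential}. Moving
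one unit atom by a distance $a$ changes $W(\omega)$ by at most $a^p$.

From now on $\omega=\sum\delta_{x_i}-\sum\delta_{y_i}$. Since $|x-y|^p$ is a
metric, Kantorovich duality gives $W(\omega)=W$. Let $f$ be a measurably chosen
potential of $\omega$. We will prove that, for all
$h\in\mathbb{Z}^d\cap[-L/2,L/2]^d$ with $r=|h|$ large,
\begin{equation}\label{eq:goal}
 \PP\big(f(h)-f(0)\geq(1-2\gamma)r^p\big)\leq Ce^{-cr^{\kappa}}.
\end{equation}

This implies the Proposition. If $x$ and $y$ are almost tight, then
$$ f(x)-f(y)\geq W(\omega)-W(\omega-\delta_x+\delta_y)\geq(1-\gamma)|x-y|^p. $$
If moreover $|y|\leq1$ and $|x-y|>R$ with $R$ large, then rounding $x$ produces
an $h$ with $|h|\geq R-C$ for which the event in \eqref{eq:goal} occurs. Summing
over $h$, such a pair exists with probability at most $Ce^{-cR^\kappa}$. By
Cauchy--Schwarz, the expected number of such blue points $y$ obeys a bound of the
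same form. By stationarity, that number is a constant multiple of $\PP(D^*>R)$.

Fix $h$. Split $\T$ into cubes $Q_z$ with centers $z$ and side $\ell$, where
$1\leq\ell\leq r/(30d)$, and put $b=(d\ell)^p$. A function in $\F$ oscillates by
at most $b$ on a cube. The next three Lemmas involve an integer $N\geq1$ and a
number $s$ with $N\log r\leq s\leq Nr^d$. We abbreviate
$$ \Err=r^p\sqrt{Nr^ds}, $$
and we call an event \emph{likely} if it has probability at least $1-Ce^{-s}$.

\begin{lemma}\label{lem:count}
Let $G_1,G_2,\dots$ be at most $N$ disjoint sets of total volume at most $CNr^d$,
and let $n_i$ be the number of points of one fixed color in $G_i$. It is likely
that $\sum_i|n_i-\vol G_i|\leq C\sqrt{Nr^ds}$, and hence that
$\sum_in_i\leq CNr^d$.
\end{lemma}

\begin{proof}
For any choice of signs and $0<\theta\leq1$, the multinomial generating function
gives
$$\E\exp\Big(\theta\sum_i\pm(n_i-\vol G_i)\Big)
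  \leq\exp\Big(\theta^2\sum_i\vol G_i\Big).$$
Take $\theta^2=s/(Nr^d)$ and sum over the at most $2^N\leq e^s$ choices of signs.
\end{proof}

\subsection{Resampling}
Let $U$ be a set of $N$ centers and $Q_U=\bigcup_{z\in U}Q_z$. Let $\omega^U$
arise from $\omega$ by replacing every point in $Q_U$ with an independent uniform
point of the same color in the same cube. Then $\omega^U$ has the law of
$\omega$. We show that a potential survives this operation with little change.

\begin{lemma}\label{lem:resample}
It is likely that for every potential $f$ of $\omega$ there is $g\in\F$ with
$$ \|g-f\|_\infty\leq3b\qquad\mbox{and}\qquad\dfc_{\omega^U}(g)\leq C\Err. $$
\end{lemma}

\begin{proof}
Let $\nu$ range over the integer-valued measures on $U$ of total mass zero, and
write $\|\nu\|=\sum_z|\nu(z)|$. We first show that it is likely that
\begin{equation}\label{eq:allnu}
 |W(\omega+\nu)-W(\omega^U+\nu)|\leq C\Err+b\|\nu\|\qquad\mbox{for all}~\nu.
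\end{equation}
Condition on the points outside $Q_U$ and on the cube containing each of the
others. By Lemma~\ref{lem:count} we may assume that $Q_U$ contains at most
$CNr^d$ points. The difference $W(\omega+\nu)-W(\omega^U+\nu)$ has conditional
mean zero, and each old or new point in $Q_U$ influences it by at most
$b\leq r^p$. McDiarmid's inequality with $\theta=s/\Err$ shows that its absolute
value exceeds $C'\Err+b\|\nu\|$ with probability at most
$2\exp(Cs-C's-\theta b\|\nu\|)$. Since $\theta b\geq r^{-p-d/2}$,
$$ \sum_\nu e^{-\theta b\|\nu\|}\leq\Big(1+\frac{2}{\theta b}\Big)^N\leq e^{Cs}. $$
Taking $C'$ large proves \eqref{eq:allnu}.

Now maximize $\int g\,d\omega^U$ over those $g\in\F$ that satisfy
$|g(z)-f(z)|\leq b$ for all $z\in U$. This is a finite linear program, since a
function satisfying the H\"older condition on $U\cup\operatorname{supp}\omega^U$
extends to an element of $\F$. Its dual is a minimum-cost flow problem with
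integer supplies $\omega^U$. There is one extra vertex $*$, with arcs $z\to*$ of
cost $b+f(z)$ and $*\to z$ of cost $b-f(z)$. Such a problem has an integer
optimal flow. Let $\nu(z)$ be its net flow from $*$ to $z$. By duality and
\eqref{eq:allnu}, the maximizer $g$ satisfies
\begin{align*}
 \int g\,d\omega^U&\geq W(\omega^U+\nu)-\int f\,d\nu+b\|\nu\|\\
 &\geq W(\omega+\nu)-\int f\,d\nu-C\Err\geq W(\omega)-C\Err.
\end{align*}
Using \eqref{eq:allnu} with $\nu=0$, we get $\dfc_{\omega^U}(g)\leq C\Err$.

We have $|g-f|\leq3b$ on $Q_U$, and it remains to arrange this everywhere. The
functions $v_+=(g-f-3b)_+$ and $v_-=(f-g-3b)_+$ vanish on $Q_U$, so each has the
same integral against $\omega$ as against $\omega^U$. Both
$f+v_+=\max(f,g-3b)$ and $f-v_-=\min(f,g+3b)$ lie in $\F$. Optimality of $f$
therefore gives $\int v_+\,d\omega\leq0\leq\int v_-\,d\omega$. Consequently
$$ g-v_++v_-=\max\big(f-3b,\min(g,f+3b)\big) $$
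has all the required properties.
\end{proof}

\subsection{Coercivity}
Let $\hat h=h/r$. For each center $z$, define the tube
$$ P_z=\{z+a\hat h+v:\ 0\leq a<r,\ v\perp h,\ |v|\leq\ell\}. $$
It embeds in $\T$ by our restrictions on $h$ and $\ell$. The next Lemma says that
two nearly optimal functions have nearly the same increment along most tubes.

\begin{lemma}\label{lem:coercive}
Let $S$ be a set of at most $N$ centers whose tubes are disjoint. It is likely
that, whenever $g$ and $g+v$ lie in $\F$ and $v(z)-v(z+h)\geq5b$ for all
$z\in S$,
$$ \dfc_\omega(g)+\dfc_\omega(g+v)\geq c\,|S|\,\frac{b^2\ell^{d-1}}{r}-C\Err. $$
\end{lemma}

\begin{proof}
Let $0<\eta\leq1$ be chosen below. For $z\in S$, let $F_z^+$ be the part of $P_z$
where $a<\eta$, and $F_z^-$ the part where $a\geq r-\eta$. Obtain $\omega^\pm$
from $\omega$ by moving the red points in the sets $F_z^\pm$ by $\pm h$. We
estimate
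$$ \Delta=W(\omega^+)+W(\omega^-)-2W(\omega) $$
from both sides.

Let $\mathcal{G}$ record the blue points, the red points outside the tubes, and
the tube containing each remaining red point. Moving $F_z^\pm$ by $\pm h$ turns
$P_z$ into $P_z\pm\eta\hat h$. Given $\mathcal{G}$, the configuration
$\omega^\pm$ therefore has the same law as the one in which \emph{all} red points
in the tubes are moved by $\pm\eta\hat h$. For these two shifted configurations,
use the optimal matching of $\omega$ as a competitor. By \eqref{eq:semi}, a red
point $x$ in a tube, with edge $e$, contributes
$$ |e+\eta\hat h|^p+|e-\eta\hat h|^p-2|e|^p\leq
   J(x):=\min\big(2,\eta^2\dist(x,Y)^{p-2}\big). $$
Let $n_z$ be the number of red points in $P_z$ and let $P=\bigcup_{z\in S}P_z$.
Then
$$ \E[\Delta\mid\mathcal{G}]\leq\sum_{z\in S}\frac{n_z}{\vol P_z}\int_{P_z}J
   \leq2\sum_{z\in S}|n_z-\vol P_z|+\int_PJ. $$
Moreover $\int_PJ\leq C\eta^2(\vol P+n')$, where $n'$ is the number of blue
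points within distance 1 of $P$. Each red point in $P$ influences $\Delta$ by at
most $Cr^p$. By Lemma~\ref{lem:count} and McDiarmid's inequality, it is likely
that
\begin{equation}\label{eq:Dabove}
 \Delta\leq C\eta^2|S|\,r\ell^{d-1}+C\Err.
\end{equation}

For the lower bound, test $W(\omega^+)$ with $g$ and $W(\omega^-)$ with
$g'=g+v$. The moved points contribute
\begin{align*}
 g(x+h)-g(x)&\geq g(z+h)-g(z)-2b&&\mbox{for}~x\in F_z^+,\\
 g'(x-h)-g'(x)&\geq g'(z)-g'(z+h)-2b&&\mbox{for}~x\in F_z^-.
\end{align*}
The two right-hand sides add up to at least $b$, and each is at most $3r^p$ in
absolute value. The sets $F_z^\pm$ have the same volume $c\eta\ell^{d-1}$. By
Lemma~\ref{lem:count}, it is likely that replacing their point counts by this
volume causes a total error of at most $C\Err$. Thus
$$ \Delta\geq c\,|S|\,\eta\ell^{d-1}b-\dfc_\omega(g)-\dfc_\omega(g')-C\Err. $$
Compare with \eqref{eq:Dabove} and choose $\eta$ to be a small multiple of $b/r$.
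\end{proof}

\subsection{Level sets}
Define
$$ \psi(x)=r^{p-d}|x|,\qquad w(x)=f(x+h)-f(x)-\psi(x),\qquad
   m(t)=\frac{\vol\{w\geq t\}}{r^d}. $$
For $t>0$, the term $\psi$ confines $\{w\geq t\}$ to the ball $|x|\leq r^d$.

\begin{lemma}\label{lem:step}
Let $t\geq(1-4\gamma)r^p$, $r^{-p/2}\leq\varepsilon\leq1$ and
$0\leq\lambda\leq r^\kappa$, and put $q=2+d/p$. With probability at least
$1-Ce^{-\lambda}$,
$$ m(t+\varepsilon r^p)\leq C\varepsilon^{-q}r^{-\kappa/2}
   \Big(\sqrt{\lambda\,m(t)}+m(t)\sqrt{\log r}\Big). $$
\end{lemma}

\begin{proof}
Choose $\ell$ with $L/\ell\in\mathbb{N}$ such that
$\varepsilon r^p/60\leq b\leq\varepsilon r^p/30$. By the definition of $\gamma$,
\begin{equation}\label{eq:t}
 t>2^{p-1}r^p\geq(2^p-1)r^p.
\end{equation}

\emph{Step 1: a good event.} Let $\omega_1$ be $\omega$ translated by $-h$, and
let $\omega_2=\omega$. They have potentials $f_1=f(\cdot+h)$ and $f_2=f$. We
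resample both with common randomness. For every cube and color, take an
independent infinite sequence of uniform points in that cube. Build $\omega_1^U$
and $\omega_2^U$ from initial segments of these sequences.

Consider a nonempty set $U$ of centers in the ball $|x|\leq r^d$, and a subset
$S\subset U$ with disjoint tubes. Put
$$N=|U|,\qquad s=\lambda+(d^2+1)N\log r.$$
This is admissible for large $r$ because $\kappa<d$. Apply
Lemma~\ref{lem:count} to the cubes of $U$, for both colors and both $\omega_i$.
Apply Lemma~\ref{lem:resample} to both $\omega_i$, and Lemma~\ref{lem:coercive}
to $\omega_2^U$ and $S$. There are at most $(Cr^{d^2})^N$ pairs $(U,S)$ with
$|U|=N$. So with probability at least $1-Ce^{-\lambda}$ all the conclusions hold
for all pairs. On this event we may choose $U$ and $S$ depending on $f$.

\emph{Step 2: choice of $U$.} The function $w$ oscillates by at most $3b$ on a
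cube. Let
$$ U=\{z:w(z)\geq t+3b\},\qquad U'=\{z:w(z)\geq t+27b\}. $$
Then $w\geq t$ on $Q_U$ and $w<t+6b$ outside $Q_U$, while $Q_{U'}$ contains
$\{w\geq t+\varepsilon r^p\}$. If $U'$ is empty, there is nothing to prove.
Otherwise let $g_1,g_2$ be given by Lemma~\ref{lem:resample} for $f_1,f_2$, and
set
$$ v=(g_1-g_2-\psi-t-12b)_+. $$
Since $|g_1-g_2-\psi-w|\leq6b$, we have $v=0$ outside $Q_U$, $v\geq9b$ on $U'$,
and $v\leq r^p$ everywhere. Furthermore, \eqref{eq:t} gives
$$ w(z)+w(z+h)\leq f(z+2h)-f(z)\leq(2r)^p<2t. $$
Hence $z+h\notin Q_U$, and so $v(z+h)=0$, for every $z\in U'$. This is the
essential use of strict concavity.

\emph{Step 3: two competitors.} Let $\delta=r^{p+1-d}\leq b$. We claim that
$G=g_2+v$ satisfies
\begin{equation}\label{eq:almost}
 G(x)-G(y)\leq|x-y|^p+\delta\qquad\mbox{for all}~x,y.
\end{equation}
Note that $G=\max(g_2,g_1-\psi-t-12b)$. The claim is clear if $v(x)=0$. If
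$v(x)>0$ and $|x-y|\leq r$, then
$$G(x)-G(y)\leq g_1(x)-g_1(y)+\psi(y)-\psi(x)\leq|x-y|^p+\delta.$$
If $v(x)>0$ and $|x-y|>r$, then concavity and \eqref{eq:t} give
\begin{align*}
 G(x)-G(y)&\leq g_1(x)-g_2(y)-t-12b\leq f(x+h)-f(y)-t\\
 &\leq(|x-y|+r)^p-t\leq|x-y|^p.
\end{align*}
The same three cases, with $v(y)$ in place of $v(x)$, prove \eqref{eq:almost} for
$G'=g_1-v=\min(g_1,g_2+\psi+t+12b)$.

Define $v_1$ and $v_2$ by
\begin{align*}
 (g_2+v_2)(x)&=\min_y\big(G(y)+|x-y|^p\big),\\
 (g_1-v_1)(x)&=\max_y\big(G'(y)-|x-y|^p\big).
\end{align*}
Both functions lie in $\F$, and we have $0\leq v_i\leq v\leq v_i+\delta$.

\emph{Step 4: the competitors are nearly optimal.} Inside $Q_U$, the
configurations $\omega_1^U$ and $\omega_2^U$ differ only because their point
counts differ. By Lemma~\ref{lem:count}, the total variation of
$\omega_1^U-\omega_2^U$ on $Q_U$ is at most $C\sqrt{Nr^ds}$. Therefore
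$$ \int v_1\,d\omega_1^U-\int v_2\,d\omega_2^U
   \leq\int v\,d(\omega_1^U-\omega_2^U)+C\delta Nr^d\leq C\Err, $$
and so
$$ \dfc_{\omega_1^U}(g_1-v_1)+\dfc_{\omega_2^U}(g_2+v_2)
   \leq\dfc_{\omega_1^U}(g_1)+\dfc_{\omega_2^U}(g_2)+C\Err\leq C\Err. $$
Both terms on the left are nonnegative. Thus $\dfc_{\omega_2^U}$ is at most
$C\Err$ for both $g_2$ and $g_2+v_2$.

\emph{Step 5: conclusion.} The tubes are parallel, so each meets at most
$Cr/\ell$ others. Choose $S\subset U'$ with disjoint tubes and
$|S|\geq c|U'|\ell/r$. For $z\in S$ we have $v_2(z)\geq8b$ and $v_2(z+h)=0$.
Lemma~\ref{lem:coercive} now gives
$$ |U'|\,\ell^db^2r^{-2}\leq C\Err=Cr^{p+d/2}\sqrt{Ns}. $$
Since $|U'|\ell^d\geq r^dm(t+\varepsilon r^p)$ and $b\geq\varepsilon r^p/60$,
this says
$$m(t+\varepsilon r^p)\leq C\varepsilon^{-2}r^{-\kappa/2}\sqrt{Ns}.$$
Finally $N\leq(r/\ell)^dm(t)\leq C\varepsilon^{-d/p}m(t)$, and the Lemma follows.
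\end{proof}

\subsection{Iteration}
We can now prove \eqref{eq:goal}. Let $t_0=(1-3\gamma)r^p$,
$t_j=t_{j-1}-\gamma2^{-j}r^p$ and $m_j=m(t_j)$. On the event in \eqref{eq:goal}
we have $w(0)\geq(1-2\gamma)r^p$, so $w\geq t_0$ on a ball of radius $cr$. Hence,
for some constant $c_1>0$,
$$ c_1\leq m_0\leq m_j\leq r^{d^2}\qquad\mbox{for all}~j. $$
Let $\alpha=\kappa/(6d^2)<1/2$ and $j_*=\lceil\alpha^{-1}\log\log r\rceil$. Let
$\lambda=\beta^2r^\kappa$, where $\beta>0$ is a small constant. For large $r$,
Lemma~\ref{lem:step} applies with $t=t_j$ and $\varepsilon=\gamma2^{-j}$ for all
$1\leq j\leq j_*$. Outside an event of probability $Cj_*e^{-\lambda}$, we obtain
$$ m_{j-1}\leq C2^{qj}\big(\beta\sqrt{m_j}+r^{-\kappa/3}m_j\big)
   \leq C_4\beta\,2^{qj}m_j^{1-\alpha}. $$
The last step uses $m_j\geq c_1$, $m_j^\alpha\leq r^{\kappa/6}$ and
$r^{-\kappa/6}\leq\beta$. The constant $C_4$ does not depend on $\beta$. Assume
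$C_4\beta\leq1$, take logarithms and iterate:
\begin{align*}
 \log m_0&\leq\sum_{j=1}^{j_*}(1-\alpha)^{j-1}\big(\log(C_4\beta)+qj\big)
   +(1-\alpha)^{j_*}d^2\log r\\
 &\leq\log(C_4\beta)+q\alpha^{-2}+d^2.
\end{align*}
For small $\beta$ this contradicts $m_0\geq c_1$. So the event in \eqref{eq:goal}
has probability at most $Cj_*\exp(-\beta^2r^\kappa)$, as required. \qed

\section{Proof of Proposition 2}

\begin{proof}
Fix $n-2$ columns, and let $K(a,b)$ be the optimal cost when the other two
columns are $a$ and $b$. The second derivative of
$\int\mathcal{M}\,d\mu^{\otimes n}$ along a segment with direction $\sigma$ is
$n(n-1)$ times an average of $\iint K\,d\sigma\,d\sigma$. It suffices to show that
this double integral is nonnegative when $\sigma$ is a compactly supported signed
measure of total mass zero.

We first prove that, for any four columns $a,b,c,o$,
\begin{equation}\label{eq:four}
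 K(a,b)+K(c,o)\geq\min\big(K(b,c)+K(a,o),\ K(a,c)+K(b,o)\big).
\end{equation}
Regard $a,b,c,o$ as distinct vertices, and superimpose optimal assignments for
$\{a,b\}$ and $\{c,o\}$. These four vertices have degree 1 and all others have
degree 2. The path starting at $a$ ends at a column, so it has even length. Its
last edge thus belongs to the second assignment, and it ends at $c$ or $o$.
Exchange the two assignments along this path. The total cost is unchanged, and we
obtain assignments for $\{b,c\}$ and $\{a,o\}$, or for $\{b,o\}$ and $\{a,c\}$.
This proves \eqref{eq:four}.

Fix $o$ and put $H(a,b)=K(a,b)-K(a,o)-K(b,o)$. Then \eqref{eq:four} becomes
$$H(a,b)\geq\min\big(H(a,c),H(b,c)\big).$$
For every $t$, the relation $H>t$ is therefore symmetric and transitive. Since
$H$ is continuous, $\{H>t\}$ is a disjoint union of sets $B\times B$, where $B$
ranges over a countable family $\mathcal{B}_t$ of open sets. Let $t_0$ be a lower
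bound for $H$ on the support of $\sigma\otimes\sigma$. As $\sigma$ has mass zero,
$$ \iint K\,d\sigma\,d\sigma=\iint(H-t_0)\,d\sigma\,d\sigma
   =\int_{t_0}^\infty\sum_{B\in\mathcal{B}_t}\sigma(B)^2\,dt\geq0. $$
\end{proof}

\begin{thebibliography}{99}

\bibitem{akt} M. Ajtai, J. Koml\'os and G. Tusn\'ady, On optimal matchings,
Combinatorica 4 (1984), 259--264.

\bibitem{aggt} V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan, Exact
asymptotics for the 2D Euclidean random matching problem, arXiv:2609.08717.

\bibitem{bakhtin} Y. Bakhtin and D. Dow, Differentiability of the shape function
for directed polymers in continuous space, preprint (2023).

\bibitem{barthe} F. Barthe and C. Bordenave, Combinatorial optimization over two
random point sets, S\'eminaire de Probabilit\'es XLV (2013), 483--535.

\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities,
Oxford University Press, 2013.

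\bibitem{clps} S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, Scaling
hypothesis for the Euclidean bipartite matching problem, Phys. Rev. E 90 (2014),
012118.

\bibitem{dmt} M. D'Achille, F. Mattesini and D. Trevisan, Concentration for
random Euclidean combinatorial optimization, arXiv:2602.21851.

\bibitem{ding} J. Ding and Z. Zhuang, Long range order for random field Ising and
Potts models, Comm. Pure Appl. Math. 77 (2024), 37--51.

\bibitem{dughmi} S. Dughmi, T. Roughgarden and Q. Yan, From convex optimization
to randomized mechanisms: toward optimal combinatorial auctions, STOC 2011.

\bibitem{gangbo} W. Gangbo and R. McCann, The geometry of optimal transportation,
Acta Math. 177 (1996), 113--161.

\bibitem{giusti} E. Giusti, Direct Methods in the Calculus of Variations, World
Scientific, 2003.

\bibitem{gkt} M. Goldman, L. Koch and D. Trevisan, Large-scale regularity theory
for optimal $p$-transport maps and application to concentration in the matching
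problem, arXiv:2611.25660.

\bibitem{hirai} H. Hirai and K. Murota, M-convex functions and tree metrics,
Japan J. Indust. Appl. Math. 21 (2004), 391--403.

\bibitem{hjw} A. Holroyd, S. Janson and J. W\"astlund, Minimal matchings of point
processes, Probab. Theory Related Fields 184 (2022), 571--611.

\bibitem{hpps} A. Holroyd, R. Pemantle, Y. Peres and O. Schramm, Poisson
matching, Ann. Inst. Henri Poincar\'e Probab. Stat. 45 (2009), 266--287.

\bibitem{imry} Y. Imry and S. Ma, Random-field instability of the ordered state
of continuous symmetry, Phys. Rev. Lett. 35 (1975), 1399--1401.

\bibitem{os} A. Ottolini and S. Steinerberger, Greedy matching in optimal
transport with concave cost, arXiv:2307.03140.

\bibitem{shor} P. Shor and J. Yukich, Minimax grid matching and empirical
measures, Ann. Probab. 19 (1991), 1338--1348.

\end{thebibliography}

\end{document}
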